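# Superposition Coding Without Rate Splitting Guarantees Exactly 4/5 of the Capacity Region of Cognitive-More-Capable Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaezi (2012) stated that superposition coding without rate splitting achieves the capacity region of every *cognitive-more-capable* discrete memoryless cognitive interference channel (DM-CIC). We show that this is false and determine how far the stated region can be improved. On every such channel it contains $4/5$ of the capacity region. Over all finite alphabets this fraction is the best possible, even with optimal decoding of the same random codebooks or with any fixed number of letters. More generally, we characterize all pairs of regions that can be approached by the superposition region and the capacity region of a cognitive-more-capable channel.

## I. Introduction

A cognitive radio may use its knowledge of a licensed user's message both to help that user and to protect its own transmission. The standard model is the two-user cognitive interference channel [2]. Its capacity is given by simple formulas in several regimes, including "weak interference" [3], "strong interference" [4], "better cognitive decoding" [5], and "cognitive-less-noisy" [6].

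These four regimes lie in the cognitive-more-capable class studied by Vaezi [1]. Theorem 4 of [1] states that the capacity region of this class is a three-inequality superposition region, which we call $\mathcal S$. It is the analogue of El Gamal's formula for the more capable broadcast channel (BC) [7]. In the corresponding scheme, the cloud centers carry only the primary message.

The closest other work is by Liang, Somekh-Baruch, Poor, Shamai, and Verdú [8]. They proved that a rate-splitting region of Jiang, Xin, and Garg [9] is the capacity region when the cognitive receiver must decode both messages. They also remarked that rate splitting is needed in their general model but not in its degraded cases. The survey [10] notes that their region is also the capacity region of the cognitive-more-capable DM-CIC. This identification is correct, and we claim no novelty for it. The question is whether the more capable condition makes rate splitting unnecessary, as it does for the BC.

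The main contribution of this paper is to show that it does not, and to determine the loss exactly. We first give a small counterexample to Theorem 4 and Corollary 1 of [1]. We then prove that the capacity region of every cognitive-more-capable DM-CIC lies between $\mathcal S$ and an explicit enlargement $\Phi(\mathcal S)$. Conversely, every pair of rate regions obeying this relation is approached by channels in the class. The sharp fraction $4/5$ follows. We also show that the $n$-letter version of $\mathcal S$ converges to capacity at rate $O(n^{-1/2})$, and no faster on the counterexample. We know of no earlier counterexample within this class, or earlier determination of the loss.

In the second part, we examine where the formula of [1] remains valid. It gives the sum capacity throughout the class, and the whole region in the four regimes above. We also prove that better decoders cannot repair it.

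Section II gives the definitions and known results. Section III contains the main results, and Section IV compares the regimes. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries and Definitions

### A. Discrete memoryless cognitive interference channel

A DM-CIC is a channel $p(y_1,y_2|x_1,x_2)$ with finite alphabets. The messages $M_1,M_2$ are independent and uniform. The primary transmitter sends $X_1^n(M_1)$, the cognitive transmitter sends $X_2^n(M_1,M_2)$, and receiver $i$ decodes $M_i$. The capacity region under vanishing average error is $\mathcal C$. We write $X=(X_1,X_2)$ and take logarithms to base 2. In all our examples, the outputs are conditionally independent given $X$.

For a distribution $p(u,x_1,x_2)$, put

$$
\begin{aligned}
r&=I(X_1;Y_1), & a&=I(U;Y_1|X_1), & d&=I(X_2;Y_1|U,X_1),\\
s&=I(X_1;Y_2), & b&=I(U;Y_2|X_1), & c&=I(X_2;Y_2|U,X_1).
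\end{aligned}
$$

Thus $r+a=I(U,X_1;Y_1)$, $b+c=I(X_2;Y_2|X_1)$, and $s+b+c=I(X;Y_2)$. Define three sets of nonnegative rate pairs, each a union over $p(u,x_1,x_2)$:

$$\mathcal O:\quad R_1\le r+a,\quad R_2\le c; \tag{1}$$

$$\mathcal S:\quad R_1\le r+a,\quad R_2\le c,\quad R_1+R_2\le s+b+c; \tag{2}$$

$$\mathcal L:\quad R_1\le r+a,\quad R_2\le b+c,\quad R_1+R_2\le \min\{r+a,\,s+b\}+c. \tag{3}$$

The region $\mathcal S$ is achievable [1, Theorem 3], and $\mathcal S\subseteq\mathcal O\cap\mathcal L$. Corollary 1 of [1] asserts that $\mathcal O$ is an outer bound for every DM-CIC. By [8, Theorem 4], $\mathcal L$ is the capacity region when receiver 2 must decode both messages, so $\mathcal L\subseteq\mathcal C$.

**Definition 1.** A *rate region* is a nonempty compact convex subset of $\mathbb R_+^2$ that is closed under decreasing either coordinate. Distances between regions are Hausdorff distances in the maximum norm.

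The sets $\mathcal O$ and $\mathcal S$ are rate regions. Convexity follows by including a time-sharing variable in $U$. All three unions are compact, because the support lemma [11, Appendix C] bounds the alphabet of $U$ while preserving $p(x)$, $H(Y_1|U,X_1)$, and $H(Y_2|U,X_1)$.

Let $\mathcal S_n$ and $\mathcal O_n$ be the corresponding regions of the $n$-fold extension of the channel, divided by $n$. Product distributions give $\mathcal S\subseteq\mathcal S_n\subseteq\mathcal O_n$.

### B. More capable DM-CIC

**Definition 2** ([1]). A DM-CIC is *cognitive-more-capable* if $I(X;Y_1)\le I(X;Y_2)$ for every $p(x_1,x_2)$.

Applying this condition to conditional input distributions gives

$$d\le c,\qquad a+d\le b+c. \tag{4}$$

The condition also extends to blocks [12]:

$$I(X^n;Y_1^n)\le I(X^n;Y_2^n)\quad\text{for every }p(x^n). \tag{5}$$

To see this, replace $Y_{1i}$ by $Y_{2i}$ one position at a time, applying Definition 2 conditionally on the other $n-1$ outputs.

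**Proposition 1** (see [8], [10]). *For a cognitive-more-capable DM-CIC, $\mathcal C=\mathcal L$.*

*Proof.* We include a proof that does not depend on [1]. Consider reliable codes with rates $(R_1,R_2)$. Fano's inequality gives $I(M_1;Y_1^n)\ge nR_1-o(n)$ and $I(X_2^n;Y_2^n|M_1)\ge nR_2-o(n)$. Together with (5), it also gives

$$I(X^n;Y_2^n)\ge I(M_2;Y_2^n)+I(X^n;Y_1^n|M_2)\ge n(R_1+R_2)-o(n). \tag{6}$$

Taking $U=M_1$ shows that $(R_1,R_2)$ is a limit of points of the regions $\mathcal S_n$. By [8, Theorem 4] applied to the extension, each point of $\mathcal S_n$ is achievable with receiver 2 decoding both messages. Hence $\mathcal S_n\subseteq\mathcal L$, and so $\mathcal C\subseteq\mathcal L$. ∎

## III. Main Results

We start with a counterexample. We then bound $\mathcal C$ in terms of $\mathcal S$, show that this bound cannot be improved, and deduce the worst-case loss.

### A. A counterexample

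Let $X_1$ be a bit and let $X_2=(A,B)$ be a pair of bits. The outputs are as follows.

- $Y_1$ equals $A$ with probability $2/3$ and is erased otherwise.
- $Y_2=(X_1,Z)$, where $Z$ reveals one of $A$, $B$, $A\oplus B$, chosen uniformly, together with a label saying which.

**Theorem 1.** *This channel is cognitive-more-capable, and*

$$\mathcal S=\mathcal O=\{R_1\le \tfrac23,\ R_1+2R_2\le 2\},\qquad 
\mathcal C=\{R_1\le\tfrac23,\ R_2\le1,\ R_1+R_2\le\tfrac43\}.$$

*In particular, $(1/3,1)$ is achievable but belongs to neither $\mathcal S$ nor $\mathcal O$.*

*Proof.* Since $H(A)\le H(B)+H(A\oplus B)$, every input distribution satisfies

$$I(X;Y_2)\ge\tfrac13\big[H(A)+H(B)+H(A\oplus B)\big]\ge\tfrac23H(A)=I(X;Y_1).$$

Let $u=H(A|U,X_1)$. Then $r+a\le\frac23(1-u)$, $c\le\frac13(u+2)$, and $b+c\le1$. These inequalities and Proposition 1 give the stated upper bounds on all three regions.

For the reverse inclusions, take $X_1,A,B$ independent and uniform. A constant $U$ gives $(0,1)\in\mathcal S$. The choice $U=A$ gives $(r,s,a,b,c)=(0,1,\frac23,\frac13,\frac23)$. Hence $(\frac23,\frac23)\in\mathcal S$, and (3) is the stated pentagon. ∎

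The point $(1/3,1)$ can also be reached directly. Split $M_2$ into $M_2'$ and $M_2''$, with rates just below $1/3$ and $2/3$. Let $A^n$ be a random codeword for $(M_1,M_2')$, and let $B^n$ be one for $M_2''$. Receiver 1 decodes $A^n$ over an erasure channel of capacity $2/3$. Receiver 2 reads $M_1$ from $X_1^n$, and then decodes $M_2'$ from the third of the positions that show $A$. After cancelling $A^n$, it decodes $M_2''$ from the other positions. Thus $X_1$ supplies message side information of the kind studied for the BC by Kramer and Shamai [13].

*Remark 1.* Theorem 1 contradicts Theorem 2, Corollary 1, and Theorem 4 of [1]. The faulty step exchanges the bound $R_1+R_2\le r+a+c$ for $R_2\le c$, by analogy with the BC. For a BC we have $r=s=0$, and the other sum-rate bound makes the exchange harmless (see Theorem 6). In the example, $s=1$ makes that other bound inactive.

### B. A new outer bound

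For a rate region $\mathcal P$, let $\Phi(\mathcal P)$ be the set of $(x,y)\in\mathbb R_+^2$ for which there exist $\delta,t\ge0$ with

$$(x-\delta,\,y)\in\mathcal P,\qquad (x+t,\,y-t)\in\mathcal P,\qquad \delta+t\le y. \tag{7}$$

This set is convex and contains $\mathcal P$. The map $\Phi$ commutes with scaling.

**Theorem 2.** *Every cognitive-more-capable DM-CIC satisfies $\mathcal S\subseteq\mathcal C\subseteq\Phi(\mathcal S)$.*

*Proof.* Let $(x,y)$ satisfy (3) for some $p(u,x_1,x_2)$. If $y\le c$, then $(x,y)\in\mathcal S$. Otherwise put $t=y-c\in(0,b]$ and $\theta=t/b$. By (3), $x+t\le r+a$ and $x+y\le s+b+c$. Hence $(x+t,y-t)$ satisfies (2).

Let $U'$ be $U$ erased independently with probability $\theta$. The input distribution is unchanged, and

$$I(U',X_1;Y_1)=r+(1-\theta)a,\qquad I(X_2;Y_2|U',X_1)=c+\theta b=y.$$

Therefore $(x-\delta,y)\in\mathcal S$, where

$$\delta=\big(x-r-(1-\theta)a\big)^+\le(\theta a-t)^+ . \tag{8}$$

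By (4), $\theta a\le\theta(b+c)\le t+c=y$. Thus $\delta+t\le\max\{t,\theta a\}\le y$. ∎

### C. A matching construction

The next theorem shows that Theorem 2 is, up to approximation, the only relation between $\mathcal S$ and $\mathcal C$.

**Theorem 3.** *Let $\mathcal P,\mathcal Q$ be rate regions with $\mathcal P\subseteq\mathcal Q\subseteq\Phi(\mathcal P)$. For every $\epsilon>0$ and $n_0\ge1$, there is a cognitive-more-capable DM-CIC such that*

1. *$\mathcal C$ is within $\epsilon$ of $\mathcal Q$;*
2. *$\mathcal S_n$ and $\mathcal O_n$ are within $\epsilon$ of $\mathcal P$ for every $n\le n_0$.*

*Proof.* See Section VI-A. ∎

Condition (7) passes to limits by compactness. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *A pair of rate regions $(\mathcal P,\mathcal Q)$ is a limit of pairs $(\mathcal S,\mathcal C)$ of cognitive-more-capable DM-CICs if and only if $\mathcal P\subseteq\mathcal Q\subseteq\Phi(\mathcal P)$.*

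### D. The worst-case loss of superposition coding

**Theorem 4.** *Fix $n\ge1$ and $\eta_1,\eta_2\in[0,1]$. The implication*

$$(R_1,R_2)\in\mathcal C\ \Longrightarrow\ (\eta_1R_1,\eta_2R_2)\in\mathcal S_n$$

*holds for all cognitive-more-capable DM-CICs if and only if*

$$\eta_2\le1-\eta_1/4 .$$

*The same is true with $\mathcal O_n$ in place of $\mathcal S_n$. In particular, $\frac45\mathcal C\subseteq\mathcal S$ throughout the class, and $4/5$ cannot be increased.*

*Proof.* For sufficiency, let $(x,y)\in\mathcal C$ and take $\delta,t$ from Theorem 2. If $\delta+t=0$, then $(x,y)\in\mathcal S$. Otherwise, mix the two points in (7), giving weight $\eta_1\delta/(\delta+t)$ to the second. This yields

$$\Big(x-(1-\eta_1)\delta,\ \ y-\eta_1\frac{\delta t}{\delta+t}\Big)\in\mathcal S .$$

The first coordinate is at least $\eta_1x$, since $\delta\le x$. The second is at least $(1-\eta_1/4)y$, since

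$$\frac{\delta t}{\delta+t}\le\frac{\delta+t}{4}\le \frac y4.$$

For necessity, take

$$\mathcal P=\{x\le1,\ x/2+y\le1\},\qquad \mathcal Q=\{x\le1,\ y\le1,\ x+y\le3/2\}.$$

The only vertex of $\mathcal Q$ outside $\mathcal P$ is $(1/2,1)$, and it satisfies (7) with $\delta=t=1/2$. Hence $\mathcal P\subseteq\mathcal Q\subseteq\Phi(\mathcal P)$. If $\eta_2>1-\eta_1/4$, the point $(\eta_1/2,\eta_2)$ is at positive distance from $\mathcal P$. Theorem 3 with small $\epsilon$ then gives a channel violating the implication, even for $\mathcal O_n$. ∎

For example, if the primary user keeps its full rate ($\eta_1=1$), omitting rate splitting costs the cognitive user up to a quarter of its rate. The additive gap is unbounded, since $\mathcal P$ and $\mathcal Q$ may be dilated.

The channels in Theorem 4 depend on $n$. For a fixed channel, the regions $\mathcal S_n$ converge to $\mathcal C$, and the next theorem gives the worst-case order of convergence.

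**Theorem 5.** *(a) For every cognitive-more-capable DM-CIC, $\mathcal S_n$ is within $4\sqrt{|\mathcal Y_2|/n}$ of $\mathcal C$.*

*(b) For the channel of Theorem 1, $\max_{\mathcal C}(R_1+2R_2)=7/3$, whereas*

$$\max_{\mathcal O_n}(R_1+2R_2)\le\frac73-\frac{\Delta_n}{n},$$

*where $\Delta_n>0$ for every $n$ and $\liminf_n\Delta_n/\sqrt n\ge 2/(3\sqrt\pi)$. In particular, $\mathcal S_n\ne\mathcal C$ for every $n$.*

*Proof.* See Section VI-B. ∎

**Table I.** The largest $\eta$ such that $\eta\,\mathcal C$ lies in the indicated region for every channel of the class.

| DM-CIC class | Region | $\eta$ | Reference |
|---|---|---|---|
| weak interference, strong interference, better cognitive decoding, cognitive-less-noisy | $\mathcal S$ | $1$ | [3]–[6], Theorem 6 |
| more capable BC ($X_1$ constant) | $\mathcal S$ | $1$ | [7] |
| cognitive-more-capable | $\mathcal S_n$ or $\mathcal O_n$, fixed $n$ | $4/5$ | Theorem 4 |
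| all channels | $\mathcal O$ | $1/2$ | Remark 3 |

## IV. Comparison and Classification

We now identify the parts of [1, Theorem 4] that survive. For a rate region $\mathcal P$, write $h_{\mathcal P}(\lambda)=\max_{\mathcal P}(\lambda R_1+R_2)$.

**Theorem 6.** *Consider a cognitive-more-capable DM-CIC.*

*(a) $h_{\mathcal S}(\lambda)=h_{\mathcal C}(\lambda)$ for every $\lambda\ge1$. In particular, $\mathcal S$ gives the sum capacity.*

*(b) If every $p(u,x_1,x_2)$ satisfies $a\le b$ or $s\le r$, then $\mathcal S=\mathcal C$.*

*(c) Suppose that, for each $x_1$, the distributions $p_{Y_2|X}(\cdot|x_1,x_2)$, $x_2\in\mathcal X_2$, are linearly independent. Then $\mathcal S=\mathcal C$ if and only if, for every $\lambda\in(0,1)$,*

$$h_{\mathcal C}(\lambda)=\max_{p(x)}\Big[I(X_2;Y_2|X_1)+\lambda\min\{I(X_1;Y_1),I(X_1;Y_2)\}\Big]. \tag{9}$$

*Proof.* (a) The move from $(x,y)$ to $(x+t,y-t)$ in (7) does not decrease $\lambda x+y$.

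(b) Follow the proof of Theorem 2. If $a\le b$, then $\theta a\le t$, so $\delta=0$ by (8). If $a>b$ and $s\le r$, then

$$x\le s+b+c-y=s+(1-\theta)b\le r+(1-\theta)a,$$

and again $\delta=0$.

(c) A constant $U$ shows that the right side of (9) is at most $h_{\mathcal S}(\lambda)$. Thus (9) and part (a) give $h_{\mathcal S}=h_{\mathcal C}$ for all $\lambda>0$, which implies $\mathcal S=\mathcal C$.

Conversely, suppose $\mathcal S=\mathcal C$. Let $(x,y)$ maximize $\lambda x+y$, and choose $U$ for which it satisfies (2). If $x>0$ and $b>0$, then $(x-\epsilon,y+\epsilon)$ satisfies (3) for small $\epsilon>0$, contradicting maximality. Hence $x=0$ or $b=0$.

If $b=0$, linear independence gives $p(x_2|u,x_1)=p(x_2|x_1)$, so $a=0$. In either case $x\le r$, $y\le b+c$, and $x+y\le s+b+c$. These inequalities imply $\lambda x+y\le b+c+\lambda\min\{r,s\}$, which proves (9). ∎

Part (b) covers the BC, where $r=s=0$. It also covers the four earlier regimes. The weak interference, better cognitive decoding, and cognitive-less-noisy conditions each give $a\le b$ when applied with $X_1$ fixed. The strong interference condition $I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1)$, imposed for all $p(x)$, forces equality in both parts of (4), so $a=b$.

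Under its rank assumption, part (c) says that the formula of [1] is correct exactly when no auxiliary variable is needed at the weights favoring the cognitive user.

*Remark 2.* Binary inputs already suffice for $\mathcal S\ne\mathcal C$. Let $Y_1$ be $X_2$ through a binary symmetric channel $\mathrm{BSC}(1/8)$. Let $Y_2=(X_1,Z)$, where $Z$ is $X_2$ through a binary erasure channel $\mathrm{BEC}(1/2)$. A $\mathrm{BEC}(e)$ is more capable than a $\mathrm{BSC}(p)$ when $e\le H_2(p)$, where $H_2$ is binary entropy [14]. Since $H_2(1/8)>1/2$, the channel is cognitive-more-capable.

In $\mathcal S$, the rate $R_2=1/2$ forces $H(X_2|U,X_1)=1$, and hence $R_1=0$. Now take independent uniform inputs, and let $U$ be $X_2$ through a $\mathrm{BSC}((1-z)/2)$. With $\phi(z)=1-H_2((1-z)/2)\sim z^2/(2\ln2)$, we have $a=\phi(3z/4)$ and $b=\phi(z)/2$. Thus $a>b$ for small $z>0$, and $(a-b,1/2)\in\mathcal L\setminus\mathcal S$. By Theorem 6(b), neither input alphabet can be smaller.

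*Remark 3.* For a general DM-CIC, the claimed outer bound $\mathcal O$ can fail by a factor approaching two. It contains the largest single-user rates (take $U=X_2$ or $U$ constant), so $\frac12\mathcal C\subseteq\mathcal O$ by convexity. For sharpness, take binary inputs, $Y_1=X_2$, and $Y_2=(X_1,Z)$, where $Z$ is $X_2$ through a $\mathrm{BEC}(1-\beta)$. With $u=H(X_2|U,X_1)$, we have $r+a\le1-u$ and $c=\beta u$. Thus $R_1+R_2/\beta\le1$ on $\mathcal O$. However, independent uniform inputs and $U=X_2$ give $(1-\beta,\beta)\in\mathcal L$, where this sum equals $2-\beta$.

Finally, the loss in Theorem 4 belongs to the codebooks, and no choice of decoder removes it. The random ensemble behind [1, Theorem 3] draws cloud centers $(U^n,X_1^n)(m_1)$ independently from $\prod p(u,x_1)$. It then draws satellites $X_2^n(m_1,m_2)$ conditionally independently from $\prod p(x_2|u,x_1)$.

**Theorem 7.** *Fix a cognitive-more-capable DM-CIC and a distribution $p(u,x_1,x_2)$. If the error probability averaged over this ensemble tends to zero at rates $(R_1,R_2)$, under any decoders, then $(R_1,R_2)\in\mathcal S$.*

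*Proof.* See Section VI-C. ∎

## V. Conclusions

The three-inequality formula for the more capable BC does not extend to the cognitive-more-capable DM-CIC. The primary transmitter can reveal its message to the cognitive receiver, and it can then be profitable to place part of the cognitive message in the cloud centers. Over the whole class, doing so enlarges the region by a factor of at most $5/4$, and this factor is approached as the alphabets grow. The relation $\mathcal S\subseteq\mathcal C\subseteq\Phi(\mathcal S)$ describes all limiting pairs of regions. We have not determined the worst-case factor for fixed alphabet sizes.

## VI. Appendix

### A. Proof of Theorem 3

The construction uses a universal hash family [15]. Its role is to make receiver 2 more capable at every input distribution, while hiding $A$ completely when $B$ is uniform and independent of $A$.

**Lemma 1.** *Let $\mathbb F$ be a finite field. Let $(A,B)$ have any distribution on $\mathbb F^2$ in which $A$ takes at most $q$ values, and let $G$ be uniform on $\mathbb F$ and independent of $(A,B)$. Then*

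$$H(B+GA\,|\,G)\ge\Big(1-\frac{q-1}{|\mathbb F|}\Big)H(A).$$

*Proof.* Write $B=f(A)$ for a random function $f$ independent of $(A,G)$, obtained by drawing each $f(\alpha)$ from $p_{B|A}(\cdot|\alpha)$. Conditioning on $f$ cannot increase the left side, so we may take $f$ fixed.

For $\alpha\ne\alpha'$, the equation $f(\alpha)+g\alpha=f(\alpha')+g\alpha'$ has exactly one solution $g$. Thus a given value $\alpha$ collides with no other value of $A$ with probability at least $1-(q-1)/|\mathbb F|$. When this happens, it contributes $p(\alpha)\log(1/p(\alpha))$ to the entropy given $G=g$. All remaining contributions are nonnegative. Averaging over $g$ proves the lemma. ∎

*Step 1: Parameters.* Choose $M>0$ with $\mathcal Q\subseteq[0,M]^2$, and put $\mathcal P_0=\mathcal P/M$ and $\mathcal Q_0=\mathcal Q/M$. Choose points $Q_j=(x_j,y_j)\in\mathcal Q_0$, $1\le j\le\nu$, that include an $\epsilon/(2M)$-net of each of $\mathcal P_0$ and $\mathcal Q_0$.

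Let $\delta_j,t_j$ satisfy (7) for $Q_j$ and $\mathcal P_0$, taking $\delta_j=t_j=0$ when $Q_j\in\mathcal P_0$. Define the nonnegative numbers

$$r_j=x_j-\delta_j,\qquad a_j=\delta_j+t_j,\qquad b_j=t_j,\qquad c_j=y_j-t_j .$$

Then $a_j\le b_j+c_j$, and

$$P_j:=(r_j,\,b_j+c_j)\in\mathcal P_0,\qquad P_j':=(r_j+a_j,\,c_j)\in\mathcal P_0,\qquad Q_j=P_j'+(-b_j,b_j).$$

In particular, $r_j+a_j\le1$ and $b_j+c_j\le1$.

*Step 2: A base channel.* Let $m$ be a large integer, $k=\lceil\sqrt m\,\rceil$, and $\gamma=1-2^{-k}$. Let $\mathbb F$ have $2^{m+k}$ elements.

The primary input is $X_1=(J,D)$, with $J\in\{1,\dots,\nu\}$ and $D\in\{0,1\}^m$. The cognitive input is $X_2=(A,B)$, with $B\in\mathbb F$ and $A$ in a fixed subset of $\mathbb F$ of size $2^m$. The outputs are $Y_1=(J,Y')$ and $Y_2=(X_1,Z)$, where, given $J=j$,

$$
Y'=\begin{cases}D&\text{with probability } r_j,\\ A&\text{with probability }\gamma a_j,\\ \text{erasure}&\text{otherwise,}\end{cases}
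\qquad
Z=\begin{cases}A&\text{with probability } b_j,\\ (G,\,B+GA)&\text{with probability } c_j,\\ \text{erasure}&\text{otherwise.}\end{cases}
$$

The cases are labelled, and $G$ is uniform on $\mathbb F$ and generated by the channel. We mark the regions of this base channel with a superscript $0$.

We have $I(X;Y_1)\le H(X_1)+I(X_2;Y'|X_1)$ and $I(X;Y_2)=H(X_1)+I(X_2;Z|X_1)$. For a fixed $x_1$ with $J=j$ and any distribution of $X_2$, Lemma 1 gives

$$I(X_2;Z)\ge(b_j+\gamma c_j)H(A)\ge\gamma a_jH(A)=I(X_2;Y').$$

The base channel is therefore cognitive-more-capable.

*Step 3: Inner bounds.* Fix $J=j$ and take $D,A,B$ independent and uniform. With $U=A$,

$$r=mr_j,\quad s=m,\quad a=\gamma ma_j,\quad b=mb_j,\quad c=(m+k)c_j .$$

Since $r+a\le s$, the point $\gamma mQ_j$ satisfies (3). With the same inputs and a constant $U$, the point $mP_j$ satisfies (2). Hence

$$\gamma Q_j\in\mathcal L^0/m,\qquad P_j\in\mathcal S^0/m . \tag{10}$$

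The points $P_j$ include the chosen net of $\mathcal P_0$.

*Step 4: Outer bounds.* Take any $p(u,x_1,x_2)$. Put $p_j=\Pr(J=j)$ and $u_j=H(A|U,D,J=j)/m\in[0,1]$, omitting indices with $p_j=0$. Define

$$(\bar x,\bar y)=\sum_jp_j\big[u_jP_j+(1-u_j)P_j'\big]\in\mathcal P_0,\qquad \tau=\sum_jp_j(1-u_j)b_j .$$

Replacing each $P'_j$ by $Q_j$ shows that $(\bar x-\tau,\bar y+\tau)\in\mathcal Q_0$. From the definition of the channel,

$$
\begin{aligned}
r+a&\le\log\nu+m\sum_jp_j\big[r_j+a_j(1-u_j)\big]=\log\nu+m\bar x,\\
c&\le k+m\sum_jp_j(b_ju_j+c_j)=k+m\bar y,\\
b+c&\le k+m\sum_jp_j(b_j+c_j)=k+m(\bar y+\tau).
\end{aligned}
$$

The pentagon $\{x\le\bar x,\ y\le\bar y+\tau,\ x+y\le\bar x+\bar y\}$ lies in $\mathcal Q_0$, because both of its dominant corners do. With $e_m=(k+\log\nu)/m$, we conclude that

$$\mathcal O^0/m\subseteq\mathcal P_0+[0,e_m]^2,\qquad \mathcal L^0/m\subseteq\mathcal Q_0+[0,e_m]^2 . \tag{11}$$

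*Step 5: Rescaling and extensions.* Take $m\ge M$ and put $\rho=M/m$. The final channel acts as the base channel with probability $\rho$, independently of the inputs. Otherwise it replaces both outputs by a new erasure symbol.

This multiplies $r,s,a,b,c,d$ by $\rho$. The final channel is therefore cognitive-more-capable, with $\mathcal S=\rho\mathcal S^0$ and, by Proposition 1, $\mathcal C=\rho\mathcal L^0$.

Consider $n$ uses with any auxiliary $U$, and put $W=(U,X_1^n)$. Let $E$ be the random set of positions at which the base channel acts, and let $Y^0_{1i},Y^0_{2i}$ denote the base outputs. Each singleton value of $E$ has probability at most $\rho$, and

$$\mathbb E\big[|E|\,\mathbf 1\{|E|\ge2\}\big]\le\mathbb E\big[|E|(|E|-1)\big]\le n^2\rho^2 .$$

The outputs in $E$ carry at most $|E|\log|\mathcal X|$ bits about the inputs, where $\mathcal X=\mathcal X_1\times\mathcal X_2$. Conditioning on $E$ therefore gives

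$$
\begin{aligned}
I(W;Y_1^n)&\le\rho\sum_iI(W;Y^0_{1i})+n^2\rho^2\log|\mathcal X|,\\
I(X_2^n;Y_2^n|W)&\le\rho\sum_iI(X_{2i};Y^0_{2i}|W)+n^2\rho^2\log|\mathcal X| .
\end{aligned}
$$

Since $W$ contains $X_{1i}$, the pair formed by the $i$th summands lies in $\mathcal O^0$. By convexity,

$$\rho\mathcal S^0\subseteq\mathcal S_n\subseteq\mathcal O_n\subseteq\rho\mathcal O^0+\big[0,\,n\rho^2\log|\mathcal X|\big]^2 . \tag{12}$$

Here $\log|\mathcal X|=3m+k+\log\nu$. As $m\to\infty$, we have $\gamma\to1$, $e_m\to0$, and $n_0\rho^2\log|\mathcal X|\to0$. The theorem follows from (10)–(12). ∎

### B. Proof of Theorem 5

We use a standard random-coding estimate.

**Lemma 2.** *Let $p(t,v,y)$ be a distribution on finite alphabets. Draw $T^n$ i.i.d., and draw a list $\mathbf V=(V^n(1),\dots,V^n(\ell))$ conditionally independently from $\prod p(v|t)$. Let $K$ be an independent uniform index, and generate $Y^n$ from $(T^n,V^n(K))$ through $\prod p(y|t,v)$. Then*

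$$I(K;Y^n|T^n,\mathbf V)\ge\min\{\log\ell,\ nI(V;Y|T)\}-4\sqrt{n|\mathcal Y|}.$$

*Proof.* Let $\imath=\log\big[p(Y^n|T^n,V^n(K))/p(Y^n|T^n)\big]$. This is a sum of $n$ i.i.d. terms with mean $I(V;Y|T)$. Since $z\log^2z\le2$ on $[0,1]$, each term has standard deviation at most $2\sqrt{2|\mathcal Y|}\le3\sqrt{|\mathcal Y|}$.

Apply Jensen's inequality to the list entries that were not selected. This gives

$$
\begin{aligned}
H(K|Y^n,T^n,\mathbf V)&=\mathbb E\log\frac{\sum_{j}p(Y^n|T^n,V^n(j))}{p(Y^n|T^n,V^n(K))}\\
&\le\mathbb E\log(1+\ell\,2^{-\imath})\\
&\le1+\big(\log\ell-nI(V;Y|T)\big)^++3\sqrt{n|\mathcal Y|}.
\end{aligned}
$$

Subtracting from $\log\ell$ proves the lemma. ∎

*Part (a).* Let $(R_1,R_2)$ satisfy (3). If $R_2\le c$, it lies in $\mathcal S$. Otherwise let $t=R_2-c\le b$ and $\ell=\lceil2^{nt}\rceil$.

Use the construction of Lemma 2 with $(T,V,Y)=(X_1,U,Y_2)$, generating $X_2^n$ from $(U^n(K),X_1^n)$ through $\prod p(x_2|u,x_1)$. Take the whole list $\mathbf V$ as the $n$-letter auxiliary variable. Since $R_1+t\le r+a$,

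$$
\begin{aligned}
I(\mathbf V,X_1^n;Y_1^n)&\ge I(\mathbf V,X_1^n,K;Y_1^n)-\log\ell=n(r+a)-\log\ell\ge nR_1-1,\\
I(X_2^n;Y_2^n|\mathbf V,X_1^n)&=I(K;Y_2^n|\mathbf V,X_1^n)+nc\ge nR_2-4\sqrt{n|\mathcal Y_2|}.
\end{aligned}
$$

Moreover, $X^n$ is i.i.d., so $I(X^n;Y_2^n)=nI(X;Y_2)\ge n(R_1+R_2)$. Together with $\mathcal S_n\subseteq\mathcal C=\mathcal L$, this proves (a).

*Part (b).* The maximum over $\mathcal C$ follows from Theorem 1. Let $W=(U,X_1^n)$, and let $f(j)$ be the average of $H(A_E|W)$ over the subsets $E\subseteq\{1,\dots,n\}$ of size $j$. For an independent uniform permutation $\sigma$,

$$f(j)-f(j-1)=H(A_{\sigma(j)}|A_{\sigma(1)},\dots,A_{\sigma(j-1)},W,\sigma).$$

These increments lie in $[0,1]$. They are nonincreasing by symmetry and because conditioning reduces entropy, as in Han's inequalities [16]. Hence they are the tail probabilities $\Pr(\Lambda\ge j)$ of a random variable $\Lambda\in\{0,\dots,n\}$, and $f(j)=\mathbb E\min\{j,\Lambda\}$.

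Let $N_1\sim\mathrm{Bin}(n,2/3)$ and $N_2\sim\mathrm{Bin}(n,1/3)$ be independent of $\Lambda$. They represent the numbers of positions at which the two receivers see $A$. Each other position gives receiver 2 at most one bit given $W$. Therefore

$$I(W;Y_1^n)\le\mathbb E(N_1-\Lambda)^+,\qquad I(X_2^n;Y_2^n|W)\le n-\mathbb E(N_2-\Lambda)^+ .$$

For every integer $w$,

$$\mathbb E(N_1-w)^+-2\,\mathbb E(N_2-w)^+=\frac n3-g(w),\qquad g(w):=\mathbb E|N_2-w|-\mathbb E(w-N_1)^+ .$$

This proves the stated bound with $\Delta_n=\min_{0\le w\le n}g(w)$.

To see that $\Delta_n>0$, couple $N_2\le N_1$ by thresholding the same $n$ uniform variables at $1/3$ and $2/3$. Then $|N_2-w|\ge(w-N_1)^+$ always. The inequality is strict on the event $N_2=n$ if $w<n$, and on the event $(N_1,N_2)=(n,0)$ if $w=n$. Both events have positive probability.

For $w>n/2$, we have $g(w)\ge\mathbb E\min\{w,N_1\}-n/3\ge n/6-o(n)$, uniformly in $w$. For $w\le n/2$, Hoeffding's inequality gives $\mathbb E(w-N_1)^+\le ne^{-n/18}$. Also, $\mathbb E|N_2-w|$ is minimized at a median of $N_2$, which is within 1 of $n/3$. Thus

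$$g(w)\ge\mathbb E|N_2-n/3|-O(1)=\Big(\frac{2}{3\sqrt\pi}+o(1)\Big)\sqrt n,$$

where the last step uses the central limit theorem and uniform integrability. ∎

### C. Proof of Theorem 7

We follow the equivocation method of Bandemer, El Gamal, and Kim [17]. Let $\mathbf B$ denote the random codebook. Averaged over $\mathbf B$, the transmitted triples $(U_i,X_{1i},X_{2i})$ have distribution $p(u,x_1,x_2)$. Fano's inequality gives

$$nR_2-o(n)\le I(M_2;Y_2^n|M_1,\mathbf B)\le nc .$$

Inequality (6), conditioned on $\mathbf B$, gives $R_1+R_2\le I(X;Y_2)$. Next, Lemma 2 with $T=(U,X_1)$, $V=X_2$, and $Y=Y_1$ gives

$$
\begin{aligned}
nR_1-o(n)&\le I(M_1,M_2;Y_1^n|\mathbf B)-I(M_2;Y_1^n|M_1,\mathbf B)\\
&\le n(r+a+d)-n\min\{R_2,d\}+o(n).
\end{aligned}
$$

Hence $R_1\le r+a+(d-R_2)^+$. If $R_2\ge d$, the pair satisfies (2).

Otherwise, let $\theta=R_2/d$, and let $U'$ consist of $U$ and a copy of $X_2$ erased independently with probability $\theta$. By (4),

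$$I(U',X_1;Y_1)=r+a+d-R_2\ge R_1,\qquad I(X_2;Y_2|U',X_1)=\theta c\ge\theta d=R_2 .$$

The input distribution is unchanged, so the pair satisfies (2) with $U'$. ∎
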